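\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\error}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\di}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Projection Based Learning with Functional Inputs:\\
Choosing the Projection without the Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual way to learn from curves is to keep $p$ coordinates of each of the
$n$ examples and to give them to a multivariate method. Rossi and Conan-Guez
proved that this is consistent for multilayer perceptrons when first $n$ and
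then $p$ go to infinity, and noted that the same holds for any universally
consistent method. They left open how to link $p$ to $n$, whether the
projection can be chosen from the inputs alone, and what happens when the curves
are known only approximately.

We study these questions for arbitrary methods. For nearest neighbours, no link
between $p$ and $n$ is universally consistent, however slow, even with the best
possible weights. For a prescribed number of neighbours, no choice of $p$ from
the inputs is universally consistent either. Our main result is that averaging
over training set sizes overcomes this: for \emph{every} method that is
universally consistent in finite dimension, the dimension and the averaging
weights can be computed from the inputs alone so that the functional model is
almost surely universally consistent. If the method is continuous, the weights
and a bound on $p$ can be fixed in advance. Then every data driven projection
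with vanishing distortion is valid, also for approximately known curves. For the
moving window rule averaged over bandwidths we locate the critical dimension: it
is the one whose kissing number is $(\log n)^{1+o(1)}$.
\end{abstract}

\section{Introduction}
Spectra, growth curves and weather records are naturally described as elements
of a function space. Functional Data Analysis \cite{RS,FV} offers a simple recipe
for learning from such inputs. Each function is projected on a subspace $V_p$ of
dimension $p$, spanned for instance by trigonometric functions, splines or
principal components. Its coordinates are then submitted to a neural network, a
kernel smoother, a nearest neighbour rule or any other multivariate method. The
recipe is attractive because the two stages are separate. In \cite{RDCV}, for
example, $V_p$ is chosen so as to represent the input curves well, without
looking at the outputs.

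Rossi and Conan-Guez \cite{RCG} gave a justification of the recipe. For
multilayer perceptrons (MLPs) $h_{np}$ trained on $n$ examples and $p$
coordinates, they proved that
\begin{equation}\label{eqIterated}
\lim_{p\to\infty}\lim_{n\to\infty}\error(h_{np})=\error^*
\end{equation}
almost surely, where $\error$ is the prediction error and $\error^*$ its smallest
possible value. They remarked that the MLP could be replaced by any model that
is universally consistent in finite dimension. They also pointed out three gaps.
The iterated limit does not say which $p$ to use with $n$ examples. The choice of
$V_p$ from the inputs alone, which they regard as the main open point, is not
justified. And actual curves are reconstructed from finitely many measurements.

For a given distribution of the data, \eqref{eqIterated} yields a suitable
sequence $p_n$ by a diagonal argument. But this sequence depends on the unknown
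relation between inputs and outputs. Earlier work deals with the difficulty in
three ways. One can select $p$ on a labelled validation set, as Biau, Bunea and
Wegkamp do for nearest neighbours \cite{BBW}. One can assume that the regression
functional is smooth, which also gives rates \cite{Meister,Shi}. Or one can
rely on the structure of a particular method, such as uniform deviation bounds
for empirical risk minimization \cite{LZ}, or rules specially designed for metric
spaces \cite{HKSW,GW}. None of this tells whether the recipe itself, with a
method chosen by the user and a representation chosen without the outputs, is
sound.

We show that it is not sound as it stands, and that one modification makes it
sound for all methods. Section \ref{secModels} defines the models. Section
\ref{secObstructions} shows that for nearest neighbours the two limits in
\eqref{eqIterated} cannot be merged, either by a prescribed sequence $p_n$ or by
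a choice of $p$ from the inputs. Section \ref{secConsistency} contains the main
result: after averaging over training set sizes, every universally consistent
method can be extended to functional inputs with no use of the outputs for
tuning. For continuous methods, the same section closes the three gaps together.
Section \ref{secCritical} determines how fast the dimension may grow for the
moving window rule. All proofs are in section \ref{secProofs}.

\section{Projection based models}\label{secModels}
\subsection{Introduction}
We keep the notations of \cite{RCG}. Inputs belong to a separable, infinite
dimensional space $L^2(\mu)$ with norm $\|\cdot\|$. The pair $(G,Y)$ takes its
values in $L^2(\mu)\times\R$, with $\E Y^2<\infty$, and
$D_n=((G^1,Y^1),\dots,(G^n,Y^n))$ consists of the first $n$ terms of a sequence
of independent copies of it. The error of a model $h_n$ built from $D_n$ and the
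optimal error are
\[
\error(h_n)=\E[(h_n(G)-Y)^2\mid D_n]^{1/2},\qquad
\error^*=\E[(\E[Y|G]-Y)^2]^{1/2}.
\]
Logarithms are natural unless a base is indicated.

\subsection{Projection}
For each $p\ge1$, $V_p$ is a subspace of dimension $p$ with a given orthonormal
basis. We write $\Pi_p$ for the orthogonal projection on $V_p$,
$\pi_p:L^2(\mu)\to\R^p$ for the coordinate map, and $\iota_p:\R^p\to V_p$ for the
isometry such that $\Pi_p=\iota_p\circ\pi_p$. We always assume the point-wise
approximation property of \cite{RCG}: $\Pi_pg\to g$ for every $g$. The spaces need
not be nested, so that splines are covered. In sections \ref{secObstructions} and
\ref{secCritical}, as in the consistency theorem of \cite{RCG}, $V_p$ is spanned
by the first $p$ elements of an arbitrary Hilbert basis $(\phi_i)_{i\ge1}$.

\subsection{Methods and their averages}
\begin{definition}
A \emph{method} is a family of Borel functions
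$f_{p,m}:(\R^p\times\R)^m\times\R^p\to\R$, for $p,m\ge1$. The number
$f_{p,m}(z;x)$ is the prediction at $x$ after training on the $m$ examples
$z=(z_1,\dots,z_m)$.
\end{definition}

For an integer $q\ge1$, let $\Y_q=\{i/q: i\in\mathbb Z,\ |i|\le q^2\}$. Let $[y]_q$
be the point of $\Y_q$ closest to $y$ (ties are rounded towards zero), and let
$T_q$ be the truncation to $[-q,q]$. Note that $[Y]_q\to Y$ in mean square.

\begin{definition}
Let $Q$ be a distribution on $\R^p\times\Y_q$ and let $\rho=(\rho_m)_{m\ge1}$ be a
probability vector with finite support. The \emph{averaged model} is
\begin{equation}\label{eqAverage}
f_{\rho,Q}(x)=\sum_m\rho_m\int T_qf_{p,m}(z;x)\,Q^{\otimes m}(\mathrm dz).
\end{equation}
\end{definition}
When $Q$ is an empirical distribution, this is Breiman's bagging \cite{Breiman}
with a resample size drawn from $\rho$. The method itself is not modified.

\section{Obstructions}\label{secObstructions}
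\subsection{Definition}
Let $h_{npk}(g)$ be the mean output of the $k$ examples for which
$\|\Pi_p(G^i-g)\|$ is smallest. Ties may be broken, or averaged over, by any rule
that uses only the projected data. For a probability vector $w$ on
$\{1,\dots,n\}$, let
\[
h_{npw}=\sum_{k=1}^nw_kh_{npk}.
\]
These are all the nearest neighbour rules whose weights are non increasing in the
rank. They include the averages \eqref{eqAverage} of a nearest neighbour method
when the outputs are in $\{0,1\}$. For fixed $p$ and the usual tie breaking,
Stone's theorem \cite{Stone} gives universal consistency in $\R^p$ if $k_n\to\infty$
and $k_n/n\to0$. So \eqref{eqIterated} holds, in mean, for $h_{npk_n}$.

\subsection{Projection and nearest neighbours}
The first result says that no diagonal can be extracted from
\eqref{eqIterated} in advance, even if an oracle then chooses the weights.

\begin{theorem}\label{thNoLink}
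For every sequence $(p_n)$ of positive integers, there is a distribution of $(G,Y)$,
in which $Y\in\{0,1\}$ is a function of $G$ (so that $\error^*=0$), such that
\[
\limsup_{n\to\infty}\E\Bigl[\inf_w\error(h_{np_nw})\Bigr]>0 .
\]
\end{theorem}

One may hope to do better by adapting $p$ to the input curves. We call
\emph{unsupervised} any measurable choice $\hat p_n=\hat p_n(G^1,\dots,G^n)$. It
may also use independent randomization and full knowledge of the distribution of $G$.

\begin{theorem}\label{thNoUnsup}
Let $1\le k_n\le n$ with $k_n/n\to0$. There is a distribution of $G$ with the
following property. For every unsupervised choice $(\hat p_n)$, there is a
function $Y\in\{0,1\}$ of $G$ such that
\[
\limsup_{n\to\infty}\E\,\error(h_{n\hat p_nk_n})>0=\error^*.
\]
If $\hat p_n\to\infty$ in probability, this upper limit can be made arbitrarily
close to $1$.
\end{theorem}

Smoothness of the curves does not help. In both theorems, the coefficients
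$|\langle G,\phi_i\rangle|$ can be bounded by any prescribed positive sequence.

\subsection{Relation to previous works}
Without projection, nearest neighbour and moving window rules can be inconsistent
in infinite dimension \cite{CG,ABC}; see \cite{CKP,GPWW} for the present state of
the theory. The counterexamples go back to Preiss \cite{Preiss}. In his
construction a rare class sits at ``hubs'', which are closer to typical points
than these points are to each other. We use this idea in all our negative results.

Projection is the standard remedy, and it succeeds when $p$ is validated on
labelled data \cite{BBW}. Theorems \ref{thNoLink} and \ref{thNoUnsup} show that this
validation cannot simply be dropped. Their proofs require hubs that act, at a
single sample size, on all values of $k$ or on all large values of $p$.

\section{Consistency}\label{secConsistency}
\subsection{Introduction}
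We now consider an arbitrary method. The main result needs a single hypothesis.
\begin{itemize}
\item[(H-1)] For every $p$ and every pair $(X,Z)$ in $\R^p\times\R$ such that $Z$
takes finitely many values, the prediction of $f_{p,m}$ at $X$, after training on
$m$ independent copies of $(X,Z)$, converges in probability to $\E[Z|X]$ as
$m\to\infty$.
\end{itemize}
This is a weak form of universal consistency in finite dimension. It holds for the
MLPs of \cite{LZ,RCG} and for nearest neighbours. It involves no rate, no
uniformity, and no relation between different dimensions.

For a distribution $Q$ on $\R^p\times\Y_q$ and a function $f$ on $\R^p$, we put
\begin{gather*}
R(f,Q)=\int(f(x)-y)^2\di Q,\qquad R_m(Q)=\int\ell_m\di Q^{\otimes(m+1)},\\
\text{where}\quad \ell_m(z;x,y)=(T_qf_{p,m}(z;x)-y)^2\in[0,4q^2].
\end{gather*}
Thus $R_m(Q)$ is the mean square error of the method trained on $m$ examples from $Q$.

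\subsection{Projection chosen from the inputs}
We fix a sequence $(F_j)$ of bounded Lipschitz functions on $L^2(\mu)$ which is
dense in $L^2(P)$ for every Borel probability $P$ on $L^2(\mu)$. One can take
the projection based logistic MLPs with rational weights, truncated at integer
levels. Indeed $P$ is tight, and by Theorem 1 of \cite{RCG} these MLPs approximate
every continuous function uniformly on compact sets.

The dimension is selected by testing the method against the worst possible
outputs. Take $q=p$ and define
\[
\Psi_p(Q)=\min_{j\le p}R(T_pF_j\circ\iota_p,Q),\qquad
\Delta_p(\rho,Q)=\sum_m\rho_mR_m(Q)-\Psi_p(Q).
\]
For $y\in\Y_p^n$, let $Q_n^{p,y}$ be the empirical distribution of the pairs
$(\pi_pG^i,y_i)$. Let
\begin{equation}\label{eqGame}
v_n(p)=\min_\rho\max_{y\in\Y_p^n}\Delta_p(\rho,Q_n^{p,y}),
\end{equation}
where $\rho$ ranges over the probability vectors on
$\{1,\dots,\lfloor n^{1/4}\rfloor\}$. Let $\hat p_n$ be the largest $p\le\log n$ such
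that $v_n(p)\le1/p$, or $1$ if there is none. Let $\hat\rho_n$ be the minimizer of
smallest Euclidean norm in \eqref{eqGame} for $p=\hat p_n$. Both $\hat p_n$ and
$\hat\rho_n$ are functions of $G^1,\dots,G^n$ alone.

\begin{theorem}\label{thMain}
Consider any method that satisfies (H-1). Let $Q_n$ be the empirical distribution
of the pairs $(\pi_{\hat p_n}G^i,[Y^i]_{\hat p_n})$, and let
$h_n=f_{\hat\rho_n,Q_n}\circ\pi_{\hat p_n}$. Then
\[
\lim_{n\to\infty}\error(h_n)=\error^*\quad\text{almost surely},
\]
for every distribution of $(G,Y)$ such that $\E Y^2<\infty$.
\end{theorem}

The outputs are therefore never needed to choose the projection. Nearest
neighbours show that neither of the two ingredients can be removed. By Theorem
\ref{thNoLink} the dimension must depend on the data, and by Theorem
\ref{thNoUnsup} an unsupervised dimension is not enough if the method is just run
once on the whole sample.

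\subsection{Projection chosen by distortion}
In practice one would rather choose the subspace by its distortion, as in
\cite{RDCV}, and work with reconstructed curves. Let $\tilde G^i_n\in L^2(\mu)$ be the
version of $G^i$ available when the sample size is $n$. Let $\hat V_n$ be a non zero
subspace with an orthonormal basis, chosen in any measurable way from
$\tilde D_n=((\tilde G^i_n,Y^i))_{i\le n}$. Its projection and coordinate map are
$\hat\Pi_n$ and $\hat\pi_n$. We use three more hypotheses.
\begin{itemize}
\item[(H-2)] Every $f_{p,m}$ is continuous.
\item[(H-3)] For each $n$, the triples $(G^i,Y^i,\tilde G^i_n)$, $i\le n$, are
independent copies of a triple $(G,Y,\tilde G_n)$, and $\tilde G_n\to G$ in
probability.
\item[(H-4)] The empirical distortion
$\frac1n\sum_{i\le n}\min(1,\|\hat\Pi_n\tilde G^i_n-\tilde G^i_n\|)$ tends to $0$
almost surely.
\end{itemize}
Hypotheses (H-1) and (H-2) hold, for instance, for kernel smoothing with a Gaussian
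kernel and suitable bandwidths \cite{DK}. Hypothesis (H-3) puts no constraint on the
speed at which the measurements improve.

Under (H-3), hypothesis (H-4) holds if $\hat V_n$ is one of the spaces $V_p$ and
its dimension tends to infinity almost surely. To see this, apply the law of large
numbers to $\sup_{p\ge p_0}\min(1,\|\Pi_pG-G\|)$ and Hoeffding's inequality to
$\min(1,\|\tilde G_n-G\|)$. For exactly known curves with $\E\|G\|^2<\infty$, (H-4)
also holds for a growing number of uncentred empirical principal components, since
they minimize the mean square distortion. It is preserved if other directions are
added, such as those given by sliced inverse regression \cite{FerreVilla}.

Let $c_q(g)=g/\max(1,\|g\|/q)$ be the retraction on the ball of radius $q$.

\begin{theorem}\label{thContinuous}
Consider any method that satisfies (H-1) and (H-2). There are a sequence
$p_n\to\infty$ and finitely supported probability vectors $\rho^{p,q}$,
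$1\le p\le q$, which depend only on the method and have the following property.

Assume (H-3), (H-4), $\E Y^2<\infty$ and $\dim\hat V_n\le p_n$. Put
$p=\dim\hat V_n$ and $q=p_n$. Let $Q_n$ be the empirical distribution of the pairs
$(\hat\pi_nc_q(\tilde G^i_n),[Y^i]_q)$, and let
$h_n=f_{\rho^{p,q},Q_n}\circ\hat\pi_n\circ c_q$. Then
\[
\limsup_{n\to\infty}\E[(h_n(\tilde G_n)-Y)^2\mid\tilde D_n]^{1/2}\le\error^*
\quad\text{almost surely}.
\]
In particular, $\error(h_n)\to\error^*$ almost surely if $\tilde G_n=G$.
\end{theorem}

Continuity cannot be dropped, by Theorem \ref{thNoLink}. Nor can averaging. To see
this, multiply $f_{p,m}(z;x)$ by $\chi(mx_p)$, where $\chi$ is continuous, $\chi(1)=0$
and $\chi=1$ outside $(1/2,2)$. Both (H-1) and (H-2) are preserved. Given
$p_n\to\infty$, choose $n_1<n_2<\cdots$ with $p_{n_j}$ strictly increasing, and let
$G=\sum_jn_j^{-1}\phi_{p_{n_j}}$ and $Y=1$. Trained on $n_j$ examples and the first
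$p_{n_j}$ coordinates, this method predicts $0$.

\subsection{Relation to previous works}
It is known that bagging with small resamples can make an inconsistent rule
consistent in a fixed dimension \cite{BDL}. Averaging plays another role here.
What matters is the mixture of many resample sizes, which turns convergence for
each distribution into an inequality valid uniformly over a compact set of
distributions. The tool for this is Mazur's theorem on convex combinations. The
estimation of \eqref{eqGame} from a sample is a qualitative form of the sampling
principle for dense constraint satisfaction problems \cite{AFKK}, of which we give
a direct proof.

\section{Critical dimension}\label{secCritical}
\subsection{Definition}
The sequence $p_n$ of Theorem \ref{thContinuous} comes from a compactness argument.
We now compute the best possible growth for the moving window rule, which is the
basic kernel estimator of functional data analysis \cite{FV,ABC}. For this rule
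it is natural to average directly over the bandwidth.

Let $K_{npr}(g)$ be the mean of the $Y^i$ such that $\|\Pi_p(G^i-g)\|\le r$, or $0$ if
there is none. For deterministic probability measures $\rho_n$ on $(0,\infty)$, let
\[
h_n=\int K_{np_nr}\,\rho_n(\mathrm dr).
\]
We say that $(p_n,\rho_n)$ is \emph{universal} if $\E\,\error(h_n)\to\error^*$ for every
distribution of $(G,Y)$ with $0\le Y\le1$.

The kissing number $\tau(p)$ is the largest number of unit vectors in $\R^p$ with
mutual distances at least $1$. Classical bounds \cite[Chapter 1]{CS} give
\begin{equation}\label{eqKissing}
(2/\sqrt3)^{\,p(1+o(1))}\le\tau(p)\le2^{0.401p(1+o(1))}.
\end{equation}

\subsection{Projection and kissing numbers}
\begin{theorem}\label{thKissing}
Let $p_n\to\infty$.
\begin{enumerate}
\item[(i)] Assume that $\tau(p_n)\,p_n\log p_n=o(\log n)$. Let $L_n=\log n/(8p_n)$ and let
$\rho_n$ be the distribution of $e^{-t}$ for $t$ uniform on $[L_n,2L_n]$. Then
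$(p_n,\rho_n)$ is universal.
\item[(ii)] If there is $\delta>0$ such that $\tau(p_n)\ge(\log n)^{1+\delta}$ for
infinitely many $n$, then $(p_n,\rho_n)$ is not universal for any $(\rho_n)$.
\item[(iii)] If every $\rho_n$ is a point mass, then $(p_n,\rho_n)$ is not universal.
\end{enumerate}
\end{theorem}

By \eqref{eqKissing}, the condition in (i) holds when
$\tau(p_n)\le(\log n)^{1-\delta}$. The transition thus takes place at
$\tau(p_n)=(\log n)^{1+o(1)}$. For instance, $p_n\sim2.49\log_2\log n$ is possible
and $p_n\sim4.82\log_2\log n$ is not. Finding the exact constant amounts to finding the
exponential growth rate of kissing numbers.

The reason for this threshold is as follows. A set of mass about $1/\tau(p)$ can
corrupt most windows at one scale, and no much smaller set can. A sample of size
$n$ gives access to about $\log n$ scales. The proof of (i) shows that well
separated scales must be corrupted separately.

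\section{Conclusion}
The iterated limit of \cite{RCG} hides a real difficulty: nearest neighbours admit
no universal link between dimension and sample size, and an unsupervised choice of
the dimension alone does not repair them. Nevertheless, after averaging over
training set sizes, every universally consistent method extends to functional
inputs without supervised tuning. For continuous methods this also justifies
distortion based representations and reconstructed curves.

Some limitations should be kept in mind. The game \eqref{eqGame} has exponential
size, so Theorem \ref{thMain} says what information is needed and does not provide
a practical algorithm. Theorem \ref{thNoUnsup} concerns truncations of a fixed basis;
we do not know whether it extends to arbitrary subspaces chosen from the inputs.
Finally, Theorem \ref{thContinuous} says nothing about subspaces whose distortion does
not vanish, such as those produced by sliced inverse regression alone.

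\section{Proofs}\label{secProofs}
\subsection{Separated series}\label{secSeparated}
The counterexamples for nearest neighbours are series $G=\sum_{l\ge1}\beta_lX_l$, in
which $\beta_l>0$ and each random vector $X_l$ takes finitely many values in
$\bigcup_pV_p$. Let $S_l$ be the $l$-th partial sum. As $p$ ranges over the integers
and $s,s'$ over the values of $S_l$, there are only finitely many numbers
$\|\Pi_p(s-s')\|$. Let $\kappa_l\in(0,1]$ be a lower bound on the gaps between them. We
choose the $\beta_l$ one after the other, so small that $\|G-S_l\|\le\kappa_l/5$ for all
$l$. We then call the series \emph{separated}. It has two properties.
\begin{itemize}
\item[(S-1)] For any three realizations,
$\|\Pi_p(S_l-S_l')\|<\|\Pi_p(S_l-S_l'')\|$ implies
$\|\Pi_p(G-G')\|<\|\Pi_p(G-G'')\|$.
\item[(S-2)] $S_l$ is a Borel function of $G$, and $\Pi_pS_l$ is a function of
$\Pi_pS_{l+1}$.
\end{itemize}
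For (S-1), the tails change each distance by at most $2\kappa_l/5$. For (S-2), take
the closest possible value. Since the $\beta_l$ can be as small as we wish, the
coefficients of $G$ can be bounded by any positive sequence.

We also use that a binomial variable with mean $\lambda$ is smaller than $\lambda/2$ with
probability at most $4/\lambda$, by Chebyshev's inequality.

\subsection{Theorem \ref{thNoLink}}
If $p_n\le q$ for all $n$, take a fair coin $Y$ and $G=Y\phi_{q+1}$. We now assume that
$(p_n)$ is unbounded.

\subsubsection{Step one}
We first describe a finite dimensional configuration. Let $d\ge2$, $\theta=1/(4d)$,
$u_i=\phi_i$ for $1\le i\le d$, and $u_0=2(\phi_1+\dots+\phi_d)$. Consider the points
$\theta^tu_a$, for $t\in\mathbb Z$ and $0\le a\le d$. Seen from $\theta^\nu u_i$ with
$i\ne0$, the closest other points are, in strictly increasing order of distance,
\begin{equation}\label{eqOrder}
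\theta^{\nu+1}u_0,\quad\theta^{\nu+1}u_i,\quad\theta^{\nu+2}u_0,\quad
\theta^{\nu+2}u_i,\quad\dots
\end{equation}
and every remaining point is farther than all of these.

To check this, take $\nu=0$ and $\lambda=\theta^t$ with $t\ge1$. The squared distances from
$u_i$ to $\lambda u_0$ and to $\lambda u_i$ are $1-4\lambda+4d\lambda^2$ and
$1-2\lambda+\lambda^2$. We have
\[
1-4\lambda<1-4\lambda+4d\lambda^2\le1-3\lambda<1-2\lambda+\lambda^2<1-4\theta\lambda<1,
\]
which gives the order. The points $\theta^tu_a$ with $a\notin\{0,i\}$, the point $u_0$ and
the points with $t<0$ are all at distance greater than $1$.

\subsubsection{Step two}
For $j\ge1$, let $\delta_j=2^{-j}/100$ and $d_j=4/\delta_j^2$. Let $\theta_j$ and $u_{j,i}$ be
as in step one with $d=d_j$. Take independent variables as follows: $\sigma$ is uniform on
$\{1,2\}$; $\nu_j$ is uniform on $\{1,\dots,M_j\}$; $I_j$ equals $0$ with probability
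$\delta_j$ and is otherwise uniform on $\{1,\dots,d_j\}$. With congruences modulo $2$,
define a separated series and an output by
\[
G=\beta_0\sigma\phi_1+\sum_{j\ge1}\beta_j\one_{\{j\equiv\sigma\}}\theta_j^{\nu_j}u_{j,I_j},
\qquad Y=\one_{\{I_j\neq0\text{ for all }j\equiv\sigma\}}.
\]
By (S-2), $Y$ is a function of $G$. To specify the integers $M_j$, put
\[
m_1=m_2=\tfrac12,\qquad m_{j+2}=\frac{m_j(1-\delta_j)}{M_jd_j},\qquad
a_j=\frac{4m_{j+2}}{\delta_j},\qquad b_j=\frac{m_j\delta_j^2}{2}.
\]
Once $M_1,\dots,M_{J-1}$ are fixed, $b_1,\dots,b_{J+1}$ are known. Choose $n_J>n_{J-1}$ such
that $p_{n_J}\ge d_J$ and $n_Jb_j\ge2/\delta_j$ for all $j\le J$. Then choose for $M_J$ a
multiple of $1/\delta_J$ so large that $a_J\le\min(b_{J+1},1/n_J)$.

The intervals $[a_j,b_j]$, $j\le J$, cover $[1/n_J,b_1]$. Indeed, a point $v$ of this
interval lies in $[a_j,b_j]$ for the largest $j\le J$ such that $v\le b_j$.

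\subsubsection{Step three}
Let $n=n_J$ and $j\le J$. The projection $\Pi_{p_n}$ does not alter the terms of index at
most $J$. Consider a test point $(G,Y)$ with $Y=1$ and $\sigma\equiv j$. An example has the
same terms of index less than $j$ with probability $m_j$. Among the examples that do, call
\emph{twins} those that also have the same $(\nu_j,I_j)$. Call \emph{followers} those with
$\nu_j^i>\nu_j$ and $I^i_j\in\{0,I_j\}$. By (S-1) and step one, the nearest neighbours of
$G$ are first the twins and then the followers, in the order \eqref{eqOrder}.

Given $\sigma\equiv j$ and $Y=1$, the following four events hold together with probability at
least $1-4\delta_j$.
\begin{enumerate}
\item[(a)] $\nu_j\le(1-\delta_j)M_j$. This fails with probability $\delta_j$.
\item[(b)] There are at most $na_j/4$ twins. Their mean number is
$nm_{j+2}=\delta_jna_j/4$, so Markov's inequality applies.
\item[(c)] There are at least $nb_j$ followers. Given a test point satisfying (a), their
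number is binomial with mean at least $nm_j\delta_j^2=2nb_j$. So this fails with probability
at most $2/(nb_j)\le\delta_j$.
\item[(d)] For every $l$, at most $l/4$ of the $l$ closest followers have $I^i_j\ne0$.
\end{enumerate}
For (d), condition on the test point, on the set of followers and on their $\nu^i_j$. List
them by increasing $\nu_j^i$, and by index in case of equality. The indicators of
$I_j^i\ne0$ are then independent, with a common mean at most $1/(d_j\delta_j)=\delta_j/4$.
Their running averages form a reverse martingale, so by Doob's inequality one of these
averages exceeds $1/4$ with probability at most $\delta_j$. Passing to the order
\eqref{eqOrder} can only decrease the running averages.

Followers with $I_j^i=0$ have output $0$. On the four events, if $a_j\le k/n\le b_j$, at
most $na_j/4+k/4\le k/2$ of the $k$ nearest neighbours therefore have output $1$.

\subsubsection{Step four}
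For $c\in\{1,2\}$, let $A_c$ be the event that $\sigma=c$, $Y=1$ and (a)--(d) hold for all
$j\le J$ with $j\equiv c$. Then $\Prob(A_c)\ge\frac12(1-5\sum_j\delta_j)=0.475$.

By the covering property, for each $k\le nb_1$ there is a deterministic $c(k)$ such that
$h_{np_nk}(G)\le1/2$ on $A_{c(k)}$. For $k>nb_1$, put $c(k)=c(k_0)$ with
$k_0=\lfloor nb_1\rfloor$. On $A_{c(k)}$, at least $k_0/2\ge nb_1/4$ of the $k$ nearest
neighbours then have output $0$. In both cases $1-h_{np_nk}(G)\ge b_1/4$ on $A_{c(k)}$,
whatever the treatment of ties. Hence, for every $w$,
\[
\error(h_{np_nw})\ge\sum_kw_k\E[Y(1-h_{np_nk}(G))\mid D_n]
\ge\frac{b_1}4\min_c\Prob(A_c\mid D_n).
\]
As $\Prob(A_c|D_n)\le1/2$, the minimum is at least $\Prob(A_1|D_n)+\Prob(A_2|D_n)-1/2$,
whose expectation is at least $0.45$. This holds for every $n=n_J$.\qed

\subsection{Theorem \ref{thNoUnsup}}
\subsubsection{Step one}
There is $p_0\ge2$ such that, for $p\ge p_0$, $V_p$ contains a set $\mathcal Z_p$ of $p^6$
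unit vectors with mutual distances greater than $1$. Indeed, the caps of chordal radius
$1.1$ around a maximal $1.1$-separated set cover the sphere, and each has exponentially
small measure.

Order the pairs $(j,p)$, $p_0\le p\le j$, by increasing $j$ and then by \emph{decreasing}
$p$. Take independent variables $\xi_{jp}$ and $Z_{jp}$, where $\xi_{jp}$ is uniform on $(0,1]$,
and $Z_{jp}$ equals $0$ with probability $p^{-2}$ and is otherwise uniform on $\mathcal Z_p$.
We construct a separated series with two terms for each pair,
\[
G=\sum_{(j,p)}\bigl(\alpha_{jp}U_{jp}\phi_p+\beta_{jp}Z_{jp}\bigr),
\]
where the $U_{jp}$ are integers. Let $S_{jp}$ be the sum over the pairs that precede $(j,p)$.

Suppose that the stages before $j$ are constructed. Let $m_j$ be the smallest mass of an
atom of $(S_{jj},Z_{jp_0},\dots,Z_{jj})$. Choose $n_j>n_{j-1}$ such that
$t_j=k_{n_j}/n_j\le m_j/(2j^4)$. Then treat $p=j,j-1,\dots,p_0$ in turn. As
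$\Pi_p\phi_{p'}=0$ for $p'>p$, the vector $\Pi_pS_{jp}$ is a function of
$(S_{jj},Z_{jp_0},\dots,Z_{jj})$. Each of its atoms $s$ thus has mass
$m(s)\ge m_j\ge2p^4t_j$. Choose a power of two $M_{jp}(s)\ge2$ such that
\begin{equation}\label{eqCell}
p^4t_j\le m(s)/M_{jp}(s)\le2p^4t_j,
\end{equation}
and put $U_{jp}=\lceil M_{jp}(\Pi_pS_{jp})\,\xi_{jp}\rceil$. Finally choose $\alpha_{jp}$ and then
$\beta_{jp}$ as in section \ref{secSeparated}.

\subsubsection{Step two}
Let $n=n_j$, $k=k_{n_j}$ and $p_0\le p\le j$. Call \emph{cells} the atoms of
$\Pi_p(S_{jp}+\alpha_{jp}U_{jp}\phi_p)$. By (S-2) they are the atoms of $(\Pi_pS_{jp},U_{jp})$, so
their masses satisfy \eqref{eqCell}. The variable $Z_{jp}$ is independent of the cell.

Consider a test point with $Z_{jp}\neq0$. Let $N_0$ be the number of examples in its cell
with the same $Z_{jp}$, and $N_1$ the number of examples in its cell with $Z^i_{jp}=0$. By
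(S-1), after projection by $\Pi_p$ the first group is the closest to $G$, and the second
group comes next. Given the test point, $N_0$ and $N_1$ are binomial. The mean of $N_0$ is
at most $2kp^{-2}$, and that of $N_1$ is at least $kp^2$.

Let $W_{jp}=1$ if $Z_{jp}=0$, and $W_{jp}=\one_{\{N_1<k\}}+N_0/k$ otherwise. Then
$\E W_{jp}\le7p^{-2}$. If $Y\in\{0,1\}$ vanishes whenever $Z_{jp}=0$, we have
$h_{npk}(G)\le W_{jp}$. The terms up to the pair $(j,j)$ lie in $V_j$, so the same reasoning
gives $h_{np'k}(G)\le W_{jj}$ for all $p'>j$ if $Y$ vanishes whenever $Z_{jj}=0$.

Consequently, let $p_0\le q\le j$, and suppose that $Y$ vanishes whenever $Z_{jp}=0$ for some
$p\in[q,j]$. Then
\begin{equation}\label{eqAllp}
\E\sup_{p\ge q}h_{n_jpk_{n_j}}(G)\le\sum_{p=q}^j7p^{-2}\le\frac7{q-1}.
\end{equation}

\subsubsection{Step three}
The distribution of $\hat p_n$ does not depend on how we define $Y$. Assume first that
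$\hat p_n\to\infty$ in probability, and let $\epsilon>0$. Choose $q_i\ge p_0$ with
$\sum_i1/(q_i-1)\le\epsilon$. Then choose increasing $j_i\ge q_i$ such that
$\Prob(\hat p_{n_{j_i}}<q_i)\to0$. Let $Y=0$ if $Z_{j_ip}=0$ for some $i$ and some
$p\in[q_i,j_i]$, and $Y=1$ otherwise. This is a function of $G$, and $\E Y\ge1-\epsilon$. By
\eqref{eqAllp}, $\E h_{n\hat p_nk_n}(G)\to0$ along $(n_{j_i})$. Since
$\E\,\error(h)\ge\E Y-\E h(G)$, the upper limit in the theorem is at least $1-\epsilon$.

Otherwise there is $q$ such that $\limsup_n\Prob(\hat p_n\le q)>0$. Take $j>\max(q,p_0)$ and
$Y=\one_{\{\xi_{jj}\le1/2\}}$. This is a function of $G$, because $M_{jj}$ takes even values.
By induction along the series, $\Pi_qG$ is a function of the variables $Z_{j'p}$ and of those
$\xi_{j'p}$ for which $p\le q$. It is therefore independent of $Y$, and the error is at least
$1/2$ whenever $\hat p_n\le q$.\qed

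\subsection{Theorem \ref{thMain}}
We use two classical facts.

\begin{lemma}\label{lemMazur}
Let $(\Phi_m)$ be a uniformly bounded sequence of continuous functions on a compact metric
space $\mathcal Q$, with $\limsup_m\Phi_m\le0$ at every point. For each $\epsilon>0$, there is a
finitely supported probability vector $\rho$ such that $\sum_m\rho_m\Phi_m\le\epsilon$ on
$\mathcal Q$.
\end{lemma}
\begin{proof}
The positive parts $\Phi_m^+$ are uniformly bounded and tend to $0$ at every point. By the
Riesz representation theorem and dominated convergence, they tend to $0$ weakly in
$C(\mathcal Q)$. By Mazur's theorem, some convex combination has uniform norm at most
$\epsilon$.
\end{proof}

\begin{lemma}\label{lemV}
Let $Q_n$ be the empirical distribution of $n$ independent draws from $Q$, and let $\psi$ be a
measurable function of $m$ variables with values in $[0,B]$. For $t>0$,
\[
\Prob\Bigl(\Bigl|\int\psi\di Q_n^{\otimes m}-\int\psi\di Q^{\otimes m}\Bigr|
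>\frac{Bm^2}n+t\Bigr)\le2\exp\Bigl(-\frac{2nt^2}{B^2m^2}\Bigr).
\]
\end{lemma}
\begin{proof}
A proportion at most $m^2/n$ of the $m$-tuples of indices contain a repetition, which bounds
the bias. Changing one draw changes the first integral by at most $Bm/n$, so McDiarmid's
inequality \cite{McD} applies.
\end{proof}

By (H-1) and bounded convergence, every distribution $Q$ on $\R^p\times\Y_q$ satisfies
\begin{equation}\label{eqPointwise}
\lim_{m\to\infty}R_m(Q)=\inf_fR(f,Q),
\end{equation}
the infimum being over all Borel functions. By Jensen's inequality, any two such
distributions satisfy
\begin{equation}\label{eqJensen}
R(f_{\rho,Q},Q')\le\sum_m\rho_m\int\ell_m\di(Q^{\otimes m}\otimes Q').
\end{equation}

\subsubsection{Step one}
Fix $p=q$ and let $P$ be the distribution of $\pi_pG$. Let $\mathcal Q$ be the set of all
distributions on $\R^p\times\Y_p$ with first marginal $P$. We show that for each $\epsilon>0$
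there is a finitely supported $\rho$ such that
\begin{equation}\label{eqUniform}
\Delta_p(\rho,Q)\le\epsilon\quad\text{for all }Q\in\mathcal Q.
\end{equation}

Identify $Q$ with its conditional probabilities $(\eta_y)_{y\in\Y_p}$, which are non negative
functions with sum $1$. Then $\mathcal Q$ is a closed bounded convex subset of the separable
Hilbert space $L^2(P)^{\Y_p}$. It is compact and metrizable for the weak topology. Each map
$Q\mapsto Q(A\times\{y\})=\int_A\eta_y\di P$ is continuous.

Fix $m$ and $\epsilon'>0$. For each of the finitely many values of its $m+1$ outputs, $\ell_m$ is
a bounded Borel function of its $m+1$ inputs. Linear combinations of indicators of
rectangles are dense in $L^1(P^{\otimes(m+1)})$. So there are a finite Borel partition
$\mathcal A$ of $\R^p$ and a function $\ell_m'$, which depends on the inputs only through their
cells in $\mathcal A$, such that
\begin{equation}\label{eqStep}
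\int e_m\di P^{\otimes(m+1)}\le\epsilon',\qquad\text{where }
e_m=\max_{\text{outputs}}|\ell_m-\ell_m'|.
\end{equation}
The integral $\int\ell'_m\di Q^{\otimes(m+1)}$ is a polynomial in the \emph{table}
$(Q(A\times\{y\}))_{A\in\mathcal A,\,y\in\Y_p}$, and it is within $\epsilon'$ of $R_m(Q)$ for all
$Q\in\mathcal Q$. Thus $R_m$ is continuous on $\mathcal Q$, although the method is only
measurable.

The function $\Psi_p$ is continuous too, as a minimum of finitely many continuous linear
forms. By \eqref{eqPointwise}, Lemma \ref{lemMazur} applies to $\Phi_m=R_m-\Psi_p$ and gives
\eqref{eqUniform}.

\subsubsection{Step two}
We show that $\limsup_nv_n(p)\le0$ almost surely, for each fixed $p$.

Take $\rho$ as in \eqref{eqUniform}. Make the approximation \eqref{eqStep} with
$\epsilon'=\epsilon$ for all $m$ in the support of $\rho$, and likewise for the $p$ losses
$(T_pF_j(\iota_px)-y)^2$. By refinement we may use a common partition $\mathcal A$. Replacing
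every loss by its approximation turns $\Delta_p(\rho,Q)$ into a uniformly continuous function
$\Delta'(Q)$ of the table of $Q$. On $\mathcal Q$ we have $\Delta'\le3\epsilon$.

Let $P_n$ be the empirical distribution of the $\pi_pG^i$. At $Q_n^{p,y}$, the error made by
replacing $\ell_m$ is at most $\int e_m\di P_n^{\otimes(m+1)}$. This bound does not depend on
$y$. By Lemma \ref{lemV} and the Borel--Cantelli lemma, it converges almost surely to a limit
at most $\epsilon$. The same holds for the losses of the $F_j$. Therefore
\[
\limsup_n\max_y\bigl|\Delta_p(\rho,Q_n^{p,y})-\Delta'(Q_n^{p,y})\bigr|\le2\epsilon
\quad\text{almost surely}.
\]
Given $y\in\Y_p^n$, define $\tilde Q\in\mathcal Q$ as follows. On a cell $A$, the conditional
distribution of the output is the empirical distribution of the $y_i$ such that
$\pi_pG^i\in A$. It is arbitrary if there is no such $i$. The entries of the tables of
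$\tilde Q$ and $Q_n^{p,y}$ differ by at most $\max_A|P_n(A)-P(A)|$. This bound does not depend on
$y$ and tends to $0$ almost surely. As $\Delta'(\tilde Q)\le3\epsilon$, we obtain
\[
\limsup_n\max_y\Delta_p(\rho,Q_n^{p,y})\le5\epsilon\quad\text{almost surely}.
\]
The vector $\rho$ is allowed in \eqref{eqGame} for large $n$, and $\epsilon$ is arbitrary. This
proves the claim. It follows that, almost surely, $\hat p_n\to\infty$ and
$v_n(\hat p_n)\le1/\hat p_n$ for all large $n$.

\subsubsection{Step three}
Let $Q^p$ be the distribution of $(\pi_pG,[Y]_p)$ and $Q_n^p$ its empirical version. For all
$p\le\log n$ and $m\le n^{1/4}$, apply Lemma \ref{lemV} with $B=4\log^2n$ and $t=n^{-1/8}$ to the
following functions: $\ell_m$; the integral of $\ell_m$ with respect to $Q^p$ in its last
pair; and the losses of $T_pF_j\circ\iota_p$ for $j\le p$.

There are $O(n)$ such functions, and each exceptional probability is at most
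$2\exp(-n^{1/4}/(32\log^4n))$. Hence, almost surely, all the corresponding deviations tend to
$0$ uniformly. Write $p=\hat p_n$ and $\rho=\hat\rho_n$. By \eqref{eqJensen},
\begin{align*}
R(f_{\rho,Q_n^p},Q^p)&\le\sum_m\rho_mR_m(Q^p)+o(1)
\le\sum_m\rho_mR_m(Q_n^p)+o(1)\\
&\le\Psi_p(Q_n^p)+v_n(p)+o(1)\le\Psi_p(Q^p)+o(1).
\end{align*}
The third inequality holds because the actual rounded outputs form one of the vectors $y$ in
\eqref{eqGame}. The last one uses step two.

For fixed $j$, $T_pF_j(\Pi_pG)\to F_j(G)$ and $[Y]_p\to Y$ in mean square as $p\to\infty$. Hence
\[
\limsup_{p\to\infty}\Psi_p(Q^p)\le\inf_j\error(F_j)^2=(\error^*)^2 .
\]
Finally, by the triangle inequality,
$\error(h_n)\le R(f_{\rho,Q^p_n},Q^p)^{1/2}+\epsilon_p$ for $p=\hat p_n$, where
$\epsilon_p=\E[(Y-[Y]_p)^2]^{1/2}$ tends to $0$. Since $\hat p_n\to\infty$ and
$\error(h_n)\ge\error^*$, the theorem follows.\qed

\subsection{Theorem \ref{thContinuous}}
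\subsubsection{Step one}
Fix $p\le q$. Let $B_{pq}$ be the closed ball of radius $q$ in $\R^p$. The set $\mathcal Q$ of
\emph{all} distributions on $B_{pq}\times\Y_q$ is compact and metrizable for weak convergence.
By (H-2), each $R_m$ is continuous on it. Let $\Psi_{pq}(Q)$ be the infimum of $R(f,Q)$ over the
$q$-Lipschitz functions $f$ with $|f|\le q$. The corresponding losses are uniformly bounded and
uniformly Lipschitz, so $\Psi_{pq}$ is continuous.

By \eqref{eqPointwise}, Lemma \ref{lemMazur} and \eqref{eqJensen}, there is $\rho^{p,q}$ such that
\begin{equation}\label{eqOracle}
R(f_{\rho^{p,q},Q},Q)\le\Psi_{pq}(Q)+1/q\quad\text{for all }Q\in\mathcal Q.
\end{equation}
In particular this holds for every empirical distribution, however the subspace was chosen.

\subsubsection{Step two}
We now bound the gap between empirical and true errors, uniformly over subspaces. Let
$\mathcal E_{pq}$ be the set of the restrictions to $B_{pq}$ of the functions $f_{\rho^{p,q},Q}$,
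$Q\in\mathcal Q$. It is bounded and equicontinuous, since finitely many $f_{p,m}$ are involved and
each is uniformly continuous on compact sets. By the theorems of Arzel\`a--Ascoli and
Weierstrass, there is a finite set of polynomials such that each function
$x\mapsto(f(x)-y)^2$, for $f\in\mathcal E_{pq}$, $y\in\Y_q$ and $p\le q$, is within $1/q$ of one of
them on $B_{pq}$. Let $d_q$ bound their degrees.

Let $A:L^2(\mu)\to\R^p$ be linear with norm at most $1$. A monomial of degree $d$ in the
coordinates of $Ag$ equals $\langle a_1\otimes\dots\otimes a_d,g^{\otimes d}\rangle$ in the Hilbert
tensor power, with $\|a_i\|\le1$. Put
\[
W_{yd}=\one_{\{[Y]_q=y\}}\,c_q(\tilde G_n)^{\otimes d},\qquad
\zeta_{nq}=\sum_{y\in\Y_q}\sum_{d=0}^{d_q}\Bigl\|\frac1n\sum_{i=1}^nW^i_{yd}-\E W_{yd}\Bigr\|,
\]
where $W^i_{yd}$ is computed from the $i$-th example. Simultaneously for all $p\le q$, all such
$A$ and all $f\in\mathcal E_{pq}$, the empirical and true means of
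$(f(Ac_q(\tilde G_n))-[Y]_q)^2$ then differ by at most $2/q+C_q\zeta_{nq}$. The constant $C_q$
depends only on the polynomials.

The mean of $n$ independent centred Hilbert space vectors of norm at most $b$ has fourth moment
at most $3b^4/n^2$. Hence $\Prob(C_q\zeta_{nq}>1/q)\le C_q'/n^2$, where $C'_q$ depends only on $q$
and on the method. Define $p_n$ as the largest $q\le n$ such that $C_q'\le\sqrt n$, or $1$ if there
is none. Then $p_n\to\infty$. By the Borel--Cantelli lemma and \eqref{eqOracle}, almost surely for
large $n$, with $q=p_n$ and $p=\dim\hat V_n$,
\begin{equation}\label{eqGeneralization}
\E[(h_n(\tilde G_n)-[Y]_q)^2\mid\tilde D_n]\le\Psi_{pq}(Q_n)+4/q .
\end{equation}

\subsubsection{Step three}
Let $F$ be a bounded Lipschitz function on $L^2(\mu)$. For large $q$, its restriction to
$\hat V_n$, read in coordinates, is allowed in the definition of $\Psi_{pq}$. Thus
\begin{equation}\label{eqComparator}
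\Psi_{pq}(Q_n)\le\frac1n\sum_{i=1}^n\bigl(F(\hat\Pi_nc_q(\tilde G_n^i))-[Y^i]_q\bigr)^2 .
\end{equation}
We have
\[
\|\hat\Pi_nc_q(\tilde G^i_n)-G^i\|\le\|c_q(\tilde G^i_n)-\tilde G^i_n\|
+\|\hat\Pi_n\tilde G^i_n-\tilde G^i_n\|+\|\tilde G^i_n-G^i\|.
\]
Truncate each term at $1$ and average over $i$. The second average tends to $0$ almost surely by
(H-4). The other two have expectations tending to $0$ by (H-3). They tend to $0$ almost surely by
Hoeffding's inequality and the Borel--Cantelli lemma.

Moreover $(y-[y]_q)^2\le q^{-2}+y^2\one_{\{|y|>q\}}$, so the law of large numbers gives
$\frac1n\sum_i(Y^i-[Y^i]_{p_n})^2\to0$ almost surely. The right hand side of
\eqref{eqComparator} therefore converges almost surely to $\error(F)^2$. In
\eqref{eqGeneralization} we can replace $[Y]_q$ by $Y$, by the triangle inequality. So the upper
limit in the theorem is almost surely at most $\error(F)$. It remains to let $F$ run through the
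sequence $(F_j)$.\qed

\subsection{Theorem \ref{thKissing}}
Steps one to three prove (i), and steps four and five prove (ii) and (iii).

\subsubsection{Step one}
Let $P$ be a probability on $\R^p$. For $x$ in its support, let $B(x,r)$ be the closed ball, and put
\[
v(x,r)=P(B(x,r)),\qquad A_rf(x)=\frac1{v(x,r)}\int_{B(x,r)}f\di P .
\]
We recall the bound of Aldaz \cite{Aldaz}, with its proof: for $f\ge0$,
\begin{equation}\label{eqAldaz}
\int A_rf\di P\le\tau(p)\int f\di P .
\end{equation}
By Fubini's theorem it suffices to bound $\int_{B(y,r)}v(x,r)^{-1}P(\mathrm dx)$ by $\tau(p)$. On the
compact set $B(y,r)\cap\operatorname{supp}P$, the function $v(\cdot,r)$ has a positive infimum.
Choose a point $x_1$ of this set where the infimum is attained up to a factor $1+\epsilon$. Remove
$B(x_1,r)$ and repeat on what remains. Each removed part contributes at most $1+\epsilon$ to the
integral. The chosen points lie in $B(y,r)$ and their mutual distances exceed $r$, so any two of
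them make an angle greater than $\pi/3$ at $y$. There are thus at most $\tau(p)$ of them. Letting
$\epsilon\to0$ proves \eqref{eqAldaz}.

\subsubsection{Step two}
We show that averaging over $r$ removes the factor $\tau(p)$. To this end we compare ball
averages with a martingale on random cubes, a device familiar in harmonic analysis
\cite{JKRW,NT}.

Write $p=p_n$ and $L=L_n$, and let $P$ be the distribution of $\pi_pG$. By assumption
$\tau(p)\log p=o(L)$, and in particular $L\to\infty$. Let $r_0=e^{-2L-1}$. For large $n$, the ball
$B(0,e^L)$ is covered by at most $(1+4e^L/r_0)^p\le e^{4Lp}=\sqrt n$ balls of radius $r_0/2$. The
integral of $1/v(\cdot,r_0)$ over each of them is at most $1$. By Markov's inequality, the set
$\Gamma=\{x:v(x,r_0)\ge n^{-3/4}\}$ satisfies
\[
P(\Gamma^c)\le\Prob(\|G\|>e^L)+n^{-1/4}\longrightarrow0 .
\]
Let $M=\lceil\log_2(4p^{5/2})\rceil$. We claim that for every Borel function $f:\R^p\to[0,1]$,
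\begin{equation}\label{eqMultiscale}
\iint A_rf\di P\,\rho_n(\mathrm dr)\le\int f\di P+P(\Gamma^c)+\frac7p
+\sqrt{\frac{2M\tau(p)}L}.
\end{equation}

For $r=e^{-t}$ let $i=i(r)=\lfloor t/\log2\rfloor$, so that $r\le2^{-i}<2r$. Consider the nested
partitions of $\R^p$ into dyadic cubes of side $2^{-l}$, for the finitely many levels $l$ within
distance $M$ of some $i(r)$. Translate them all by one random vector, uniform in a cube of the
coarsest level. Let $f_l$ be the conditional expectation of $f$ under $P$ given the partition of
level $l$. We decompose
\[
A_rf=A_r(f-f_{i+M})+A_r(f_{i+M}-f_{i-M})+A_rf_{i-M}.
\]

\emph{First term.} Put $\epsilon=p^{-2}$. Cubes of level $i+M$ have diameter at most
$\epsilon r/2\le(1-e^{-\epsilon})r$. Those contained in $B(x,r)$ contribute $0$. The others do not meet
$B(x,e^{-\epsilon}r)$. Hence
\[
|A_r(f-f_{i+M})(x)|\le1-\frac{v(x,e^{-t-\epsilon})}{v(x,e^{-t})}
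\le\log v(x,e^{-t})-\log v(x,e^{-t-\epsilon}).
\]
The integral of the right hand side over $t\in[L,2L]$ telescopes, and is at most
$\epsilon\log(1/v(x,r_0))$. For $x\in\Gamma$, the mean over $t$ is thus at most
$3\epsilon\log n/(4L)=6/p$. Outside $\Gamma$ we use the bound $1$.

\emph{Second term.} By Jensen's inequality and \eqref{eqAldaz},
\[
\int|A_r(f_{i+M}-f_{i-M})|^2\di P\le\tau(p)\int(f_{i+M}-f_{i-M})^2\di P .
\]
Martingale increments are orthogonal and $0\le f\le1$, so the integrals on the right have sum at
most $2M$ over $i$. Each value of $i(r)$ has probability at most $1/L$ under $\rho_n$. By the
Cauchy--Schwarz inequality, this term contributes at most $\sqrt{2M\tau(p)/L}$.

\emph{Third term.} If $B(x,r)$ lies in one cube of level $i-M$, then $A_rf_{i-M}(x)=f_{i-M}(x)$. Over
the random translation, this fails with probability at most $2rp/2^{M-i}\le1/p$. Also
$\int f_{i-M}\di P=\int f\di P$.

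Adding the three bounds and averaging over the translation gives \eqref{eqMultiscale}. Its last
three terms tend to $0$ and do not depend on $f$.

\subsubsection{Step three}
Let $\eta_p(x)=\E[Y\mid\pi_pG=x]$. If $x=\pi_pg\in\Gamma$ and $r\ge r_0$, the number $N$ of examples in
the window is binomial with mean at least $n^{1/4}$. Given $N\ge1$, $K_{npr}(g)$ has mean
$A_r\eta_p(x)$ and variance at most $1/N$. As $P(\Gamma^c)\to0$, it follows that
\[
\E\Bigl|h_n(G)-\int A_r\eta_p(\pi_pG)\,\rho_n(\mathrm dr)\Bigr|\longrightarrow0 .
\]
Given $\epsilon>0$, choose a Lipschitz function $F:L^2(\mu)\to[0,1]$ with
$\E|F(G)-\E[Y|G]|\le\epsilon$. Then $\E|F(\Pi_pG)-\E[Y|G]|\le\epsilon+o(1)$. By conditioning on
$\pi_pG$, the function $f=|\eta_p-F\circ\iota_p|$ satisfies $\int f\di P\le\epsilon+o(1)$. For
$r\le e^{-L}$,
\[
|A_r\eta_p-F\circ\iota_p|\le A_rf+\operatorname{Lip}(F)e^{-L}.
\]
With \eqref{eqMultiscale} we obtain $\limsup_n\E|h_n(G)-\E[Y|G]|\le2\epsilon$. Since $\epsilon$ is
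arbitrary and all the variables lie in $[0,1]$, this proves (i).

\subsubsection{Step four}
Assume that $(p_n,\rho_n)$ is universal. When $Y\in\{0,1\}$ is a function of $G$, we must then have
\begin{equation}\label{eqNecessary}
\E[Y(1-h_n(G))]\longrightarrow0 .
\end{equation}
If $Y$ is a fair coin and $G=aY\phi_1$, the left hand side is at least $\rho_n([a,\infty))/4$. If $Y=1$
and $G=U\phi_1$ with $U$ uniform on $[0,1]$, empty windows make it at least
$(1-2/n)\rho_n((0,n^{-2}))$. Therefore
\begin{equation}\label{eqRange}
\rho_n([n^{-2},a])\longrightarrow1\quad\text{for every }a>0 .
\end{equation}

Next we extract from a kissing configuration one that has some slack. Let $0<t\le1/4$ and $p\ge3$.
One coordinate of a uniform unit vector of $\R^p$ has density $c(1-s^2)^{(p-3)/2}$ on $[-1,1]$, with
$c\ge1/2$. Integrating over $[t,2t]$ shows that a cap $\{x:\langle x,e\rangle\ge t\}$ has measure at
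least $\frac t2(1-4t^2)^{p/2}$. For some unit vector $e$, the cap contains at least this proportion
of a kissing configuration. It lies in the ball of centre $te$ and radius $\sqrt{1-t^2}$.

Map this ball onto the unit ball, and discard the point of norm less than $1/2$ if there is one. We
obtain
\[
N(p)\ge\tfrac t2(1-4t^2)^{p/2}\tau(p)-1
\]
points of $V_p$, with norms in $[1/2,1]$ and mutual distances at least $1+4\gamma=(1-t^2)^{-1/2}$. Note
that $0<\gamma<1/10$. Let $\mathcal Z_p$ consist of these points and $0$.

In case (ii), take $\delta'>0$ with $(1-\delta')(1+\delta)>1$. In case (iii), take $\delta'=1/2$. By
\eqref{eqKissing}, we can fix $t$ so small that $N(p)\ge\tau(p)^{1-\delta'}$ for large $p$. Then
$N(p_n)\to\infty$, and in case (ii) $\log n/N(p_n)\to0$ along a subsequence.

\subsubsection{Step five}
Let $\theta=\gamma/3$ and $I(s)=[(1+\gamma)s,(1+3\gamma)s)$. There are $J=J(\gamma)$ two sided geometric
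progressions of ratio $\theta$ such that the intervals $I(s)$, for $s$ in their union, cover
$(0,\infty)$.

We choose sample sizes $n_j$ and finite sets of scales $\mathcal S_j$ by induction, starting from
$a_1=1$. Given $a_j$, take $n_j>n_{j-1}$ with $p_{n_j}\ge p_{n_{j-1}}$ and
$\rho_{n_j}([n_j^{-2},a_j])\ge1/2$, which \eqref{eqRange} allows. The intervals of one of the
progressions carry at least $1/(2J)$ of this mass. Let $\mathcal S_j$ consist of the elements $s$ of
that progression for which $I(s)\cap[n_j^{-2},a_j]$ has positive mass. Then
$\mathcal S_j\subset[n_j^{-2}/2,a_j]$, so $|\mathcal S_j|=O(\log n_j)$. In case (iii),
$|\mathcal S_j|=1$. In both cases, step four allows us to choose $n_j$ so that in addition
$|\mathcal S_j|/N(p_{n_j})\le2^{-j-1}$. Put $a_{j+1}=\theta n_j^{-2}/2$.

For $s\in\mathcal S_j$, let $Z_s$ be uniform on $\mathcal Z_{p_{n_j}}$, all these variables being
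independent. Define
\[
G=\sum_j\sum_{s\in\mathcal S_j}sZ_s,\qquad Y=\one_{\{Z_s\ne0\text{ for all }s\}}.
\]
Then $\Prob(Y=1)\ge1/2$. Each scale is at most $\theta$ times the previous one. So the scales below $s$
change the distance between two realizations by at most $2s\theta/(1-\theta)\le\gamma s$, before or
after projection. In particular $G$ determines every $Z_s$, and hence $Y$.

Let $n=n_j$, $s\in\mathcal S_j$ and $r\in I(s)$, and consider a test point with $Y=1$. The projection
$\Pi_{p_n}$ does not alter the terms of scale at least $s$. An example that differs from the test point
at some scale larger than $s$ is at projected distance at least $(1/2-\gamma)s/\theta>r$. Among the
other examples, those with $Z_s^i\in\{0,Z_s\}$ are at distance at most $(1+\gamma)s\le r$. The rest are at
distance at least $(1+3\gamma)s>r$.

The window thus consists of two sets of equal probability, and the output vanishes on one of them.
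Hence $\E[K_{np_nr}(G)\mid G]\le1/2$ on $\{Y=1\}$. Integrating over $r$ gives
\[
\E[Y(1-h_{n_j}(G))]\ge\frac12\cdot\frac12\cdot\frac1{2J}\quad\text{for every }j.
\]
This contradicts \eqref{eqNecessary} and proves (ii) and (iii).\qed

\end{document}
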